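\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem*}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sg}{\operatorname{sg}}

\title{Exactly Unbiased Tree Search under Partial Observability\\
with Continuous Measurements and a Fixed Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Monte Carlo Tree Search for POMDPs with continuous measurements.
The POMCP++ algorithm of Sun, Schlotfeldt, Pappas, and Kumar sends $K$ state samples down the tree in each of $N$ episodes, and its value estimates are unbiased in the limit $N,K\to\infty$.
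We remove both limits.
Our algorithm, R-POMCP++, stores one additional sample at each node.
For every $N$ and $K$, including $K=1$, the return of each episode is exactly unbiased for the value of a given policy at every traversed node.
With decaying $\epsilon$-greedy exploration and the same fixed $K$, all estimates converge almost surely to the optimal infinite horizon values.
Neither result assumes a bounded or continuous likelihood.
At a fixed horizon, a multilevel variant with $K=1$ has error $\sqrt{G/N}$ up to logarithmic factors, where $G-1$ is the $\chi^2$-information between states and measurements.
We prove a lower bound that matches this rate up to those factors.
An example shows that POMCP++ itself can settle on the wrong action for any fixed $K$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{lanning} for a robot that does not know its own state is commonly modeled as a Partially Observable Markov Decision Process (POMDP) and solved online by Monte Carlo Tree Search (MCTS)~\cite{silver}.
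With a continuous sensor such as a LIDAR, simulated measurements do not repeat.
The planner therefore has to reuse stored measurements and weight its state samples by their likelihood.
Such planners can be divided into three classes by the way a node represents its belief:
\begin{itemize}
\item \textit{Static sample sets}\\
A node receives $K$ weighted samples when it is created~\cite{sunberg,powss,lim}.
The error bounds vanish only as $K\to\infty$.
\item \textit{Growing sample sets}\\
Every visit adds a sample to the node~\cite{sunberg,benchetrit,kong}.
The memory of each node grows without bound.
\item \textit{Fresh sample groups}\\
Every episode draws $K$ new samples at the root and carries them down the tree.
This is the approach of POMCP++~\cite{sun}.
\end{itemize}

We work in the third class.
The main theorem of Sun \textit{et al.}~\cite[Theorem~3]{sun} says that the return of an episode is unbiased for the policy value at the traversed nodes when both $K$ and the number $N$ of episodes tend to infinity.
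It gives no rate, and convergence to an optimal action is left open.

Two obstacles stand in the way of a result for finite $K$.
First, a weighted average of $K$ samples is biased, and new measurements are drawn from the same biased belief.
Averaging over episodes does not reduce this bias.
Second, the usual remedy of running a Markov chain is exact only in equilibrium.
With an unbounded likelihood the approach to equilibrium can be arbitrarily slow, while most nodes receive few visits.

We overcome both by using the fact that a planner simulates its own measurements.
It knows the state that produced each of them, and that state is an exact draw from the posterior.
A chain started from it is in equilibrium at the first visit.

\textbf{Contributions:}
We add one stored sample, the \emph{resident}, to each belief-action node of POMCP++, and call the result R-POMCP++.
The following statements hold for every $K\geq1$ and every POMDP with finitely many actions, bounded rewards, and a measurement density.
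\begin{itemize}
\item
For a given policy, the return of \emph{every} episode is exactly unbiased at every node it traverses (Theorem~\ref{thm:unbiased}).
The rule for choosing among measurement branches can be any function of earlier choices and independent randomness.
\item
With decaying $\epsilon$-greedy exploration, and with the branch selection and running averages of POMCP++, the estimate at every node converges almost surely to the \emph{optimal} infinite horizon value (Theorem~\ref{thm:optimal}).
Hence the returned action is eventually optimal.
Without the resident, this conclusion and the previous one fail for every fixed $K$ (Sec.~\ref{sec:example}).
\item
At a fixed horizon $H$, a different branch schedule and backup give an explicit finite time bound (Theorem~\ref{thm:rate}).
If the $\chi^2$-information $G-1$ is finite, the root mean square error is
\[
O\Big(\sqrt{(1+G/K)/N}\,(\log N)^{3(H-1)/2}\Big),
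\]
and the number of stored states does not depend on $N$.
With $K=1$, the joint dependence on $G$ and $N$ is optimal among all algorithms, up to the logarithmic factor (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

Our results draw on the planning literature and on computational statistics, which we discuss in turn.

In planning, Auger~\cite{auger} and Shah~\cite{shah} prove convergence rates for MCTS in fully observable problems.
For continuous measurements, Sunberg~\cite{sunberg} proposes POMCPOW.
There, the state that generates a measurement becomes the first member of a growing sample set.
Benchetrit~\cite{benchetrit} bounds the visit counts of a related algorithm and leaves its convergence open.
Lev-Yehudi~\cite{gss} adds one exact successor sample to a weighted backup, as a heuristic for fully observable problems.

Two lines of work are closest to ours.
Lim~\cite{powss,lim} proves near-optimality of weighted sparse sampling and of particle belief approximations.
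These results assume a finite horizon and a uniform bound on the normalized importance weights.
For accuracy $\varepsilon$, the sparse sampling guarantee needs a width of order at least $\varepsilon^{-2}$ at each of $H$ levels.
Kong~\cite{kong} proves high probability polynomial rates for two MCTS algorithms that partition the measurement space.
The analysis assumes a finite horizon, a compact measurement space, and regularity and coverage conditions.
One algorithm has growing sample sets, and the bound for the other has an extra term due to its fixed number of samples.
Theorems~\ref{thm:unbiased} and~\ref{thm:optimal} need none of these assumptions and store one sample per node.
Theorem~\ref{thm:rate} needs a finite horizon.
Its exponent $1/2$ is independent of horizon and dimension, and requires only a finite mean of the weights in place of a uniform bound.

In statistics, the resident update is known as iterated sampling importance resampling, the simplest case of the conditional particle methods of Andrieu~\cite{pmcmc}.
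Its reversibility and positivity are established in~\cite{alv}.
Cardoso~\cite{brsnis} uses the weighted average over the whole pool to reduce the bias of importance sampling.
Deligiannidis~\cite{deligiannidis} studies bias removal with unbounded weights.
That the state behind simulated data is an exact posterior draw is used by Geweke~\cite{geweke} and Grosse~\cite{grosse} to test inference methods.
Our variance bound combines the resolvent method of Kipnis~\cite{kipnis} with a comparison of the kind used for weak Poincar\'e inequalities~\cite{wpi}.
Multilevel Monte Carlo~\cite{giles} is applied to Bellman equations by Beck~\cite{beck} and to nested expectations by Syed~\cite{syed}.
Both require independent draws from each conditional law, which a POMDP simulator does not supply.
What is new here is the use of these tools throughout an adaptively grown tree, where parents, children, and siblings share samples.

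\section{Problem Formulation}

The following model contains the navigation problem of~\cite{sun}.

\subsection{Motion Model}
The state space is standard Borel and the action set $\cA$ is finite.
The initial state is $x_0\sim b_0$, and $x_{t+1}\sim T(\cdot|x_t,a_t)$ for a Markov kernel $T$.

\subsection{Measurement Model}
The measurement $z_t$ lies in a standard Borel space and has density $o(\cdot|x_{t+1})$ with respect to a $\sigma$-finite measure $\mu$.
The function $o$ is jointly measurable and finite valued.
It may vanish, jump, or be unbounded.
For the beam model in~\cite{sun}, $\mu$ is, for each beam, Lebesgue measure plus an atom at the maximum range.
That density is discontinuous, and it is unbounded as the distance to an obstacle tends to zero.

\subsection{Reward Model}
The reward $r(x_t,a_t,x_{t+1})$ is measurable and is scaled to lie in $[0,1]$.
The discount factor is $\gamma\in(0,1)$, and $B=1/(1-\gamma)$.

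A \emph{call} is one draw from $b_0$, $T$, or $o$, or one evaluation of $o$ or $r$.

\begin{problem*}[Planning with a Simulator]
Using only calls, estimate the expected discounted reward of each first action, both under a given policy and under an optimal one, and find an optimal first action.
\end{problem*}

\section{Background}

\subsection{POMDP}
A belief node of depth $t$ is a history $h=(a_0,z_0,\dots,a_{t-1},z_{t-1})$.
Its belief-action nodes $u=ha$ also have depth $t$.
Simulate states under the actions of $u$, ignoring its measurements, and put
\[
w=\prod_{s<t}o(z_s|x_{s+1}),\qquad c_h=\E w .
\]
Let $q_h$ be the law of $(x_t,w)$, and let $q_u$ be the law of the \emph{sample}
\[
y=\big(x_{t+1},\,r(x_t,a,x_{t+1}),\,w\big).
\]
We write $y=(x,r,w)$, and $r(y)$ for its second entry.
The step from $(x_t,w)$ to $y$ is called a \emph{move}.
The nodes $h$ and $ha$ are \emph{regular} if $0<c_h<\infty$.
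For regular nodes, define
\[
\omega=w/c_h,\qquad p_h=\omega\,q_h,\qquad p_u=\omega\,q_u .
\]
These are the posterior laws, and the state marginal of $p_h$ is the belief at $h$.
We use Bayes' rule in the following form.
\begin{itemize}
\item[(B1)] A move with action $a$ takes $q_h$ to $q_{ha}$ and $p_h$ to $p_{ha}$.
\item[(B2)] For fixed $z$, the map $y\mapsto(x,w\,o(z|x))$ takes $q_u$ to $q_{uz}$.
If $y\sim p_u$ and $z\sim o(\cdot|x)$, then $z$ has density $o_u(z)=c_{uz}/c_h$ and $uz$ is almost surely regular.
Given $z$, the pair $(x,w\,o(z|x))$ has law $p_{uz}$.
\end{itemize}
Indeed, a move does not change $w$, and the joint law in (B2) is $c_h^{-1}w\,o(z|x)\,q_u(dy)\,\mu(dz)$.

With $\bar r(u)=\int r\,dp_u$, values at regular nodes satisfy the Bellman equation~\cite{bertsekas}
\begin{equation}\label{eq:bellman}
Q(u)=\bar r(u)+\gamma\int V(uz)\,o_u(z)\,\mu(dz).
\end{equation}
For a measurable policy $\pi(a|h)$ we have $V_\pi(h)=\sum_a\pi(a|h)Q_\pi(ha)$.
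The optimal values have $V_*(h)=\max_aQ_*(ha)$.
We write $Q_H,V_H$ for the optimal values when rewards from time $H$ on are dropped.
All values lie in $[0,B]$.

\subsection{POMCP++}
An episode of POMCP++ carries $K$ independent samples from $b_0$ along one path in the tree.
Actions are $\epsilon$-greedy.
A belief-action node with $m$ measurement branches uses the rule
\begin{equation}\label{eq:branch}
\text{open a new branch with probability }(m+1)^{\epsilon_z};\quad
\text{otherwise choose an old one uniformly.}
\end{equation}
A new measurement is generated from a member of the group, chosen by weight, and a rollout ends the episode.
Each traversed node averages the $K$ returns with likelihood weights that sum to one, and adds the result to a running mean.
The analysis in~\cite{sun} assumes $-1\leq\epsilon_z<0$.

\section{R-POMCP++}\label{sec:algorithm}

Alg.~\ref{alg} gives the method.
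Each belief-action node $u$ stores a visit count $N(u)$, a running mean $\bar Q(u)$, and a resident sample $Y(u)$.
Its branches are numbered in order of creation and are never merged.
The resident is the only addition to the data held by POMCP++.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{}{end}
\Fn{$\mathrm{search}(b_0)$}{
  draw $x\sim b_0$ and call $\mathrm{create}(\emptyset,x,1)$\;
  \For{$N$ episodes}{
    $\cS\gets K$ independent draws from $b_0$, each with weight $1$\;
    $\mathrm{simulate}(\cS,\emptyset)$\;
  }
  \KwRet{an action maximizing $\bar Q(a)$}\;
}
\Fn{$\mathrm{create}(h,x,w)$}{
  \ForEach{$a\in\cA$}{
    $Y(ha)\gets$ a move of $(x,w)$ with action $a$;\quad $N(ha)\gets0$;\quad $\bar Q(ha)\gets0$\;
  }
}
\Fn{$\mathrm{simulate}(\cS,h)$}{
  $a\gets\mathrm{selectAction}(h)$;\quad $u\gets ha$\;
  $y^1,\dots,y^K\gets$ independent moves of the members of $\cS$;\quad $y^0\gets Y(u)$\;
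  $\rho\gets\sum_{i=0}^Kw^ir^i\big/\sum_{i=0}^Kw^i$\label{ln:rho}\;
  $Y(u)\gets y^i$, with $i\in\{0,\dots,K\}$ drawn in proportion to $w^i$\label{ln:res}\;
  $j\gets\mathrm{selectBranch}(u)$\;
  \eIf{branch $j$ is new}{
    $(x,r,w)\gets Y(u)$;\quad draw $z^{(j)}\sim o(\cdot|x)$\;
    $\mathrm{create}\big(uz^{(j)},x,w\,o(z^{(j)}|x)\big)$\;
    $R'\gets\mathrm{rollout}(uz^{(j)},x)$\;
  }{
    $R'\gets\mathrm{simulate}\big(\{(x^i,w^io(z^{(j)}|x^i))\}_{i=1}^K,\ uz^{(j)}\big)$\;
  }
  $R\gets\rho+\gamma R'$;\quad $N(u)\gets N(u)+1$;\quad $\bar Q(u)\gets\bar Q(u)+(R-\bar Q(u))/N(u)$\;
  \KwRet{$R$}\;
}
\caption{R-POMCP++}\label{alg}
\end{algorithm}

\subsection{Action and Measurement Selection}
We call the fresh random variable used by a selection function its \emph{coin}.
The action at $h$ may depend on the coin, on $h$, and on the past of the subtree of $h$.
The branch at $u$ may depend only on the coin, the depth, and the earlier branch choices at $u$.
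Rule~\eqref{eq:branch} is an example.
A new measurement is generated from the resident, and the same state initializes the residents of the new node.

\subsection{Importance Sampling}
Lines~\ref{ln:rho} and~\ref{ln:res} pool the resident with the $K$ fresh samples.
Each stage reward is weighted at its own node, using the measurements that precede it.
Only the fresh samples continue down an old branch, and they are never resampled.
The next node therefore receives samples that are independent of its own resident.

\subsection{Rollout Policy}
In general, a rollout may be any randomized function of its arguments and of $y^1,\dots,y^K$ with values in $[0,B]$.
All returns then lie in $[0,B]$.
To evaluate a policy $\pi$ we use the \emph{$\pi$-rollout}.
It simulates the system under $\pi$ from the given history $h$ and state $x$, stops after each step with probability $1-\gamma$, and returns $B$ times the last reward.
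If $x$ is drawn from the belief at $h$, its mean is $V_\pi(h)$.

\subsection{Multilevel Backup}\label{sec:multilevel}
The finite time bound uses the following variant.
Fix $H\geq1$ and an integer $M\geq|\cA|$.
Nodes $u$ of depth $H-1$ have no branches and use $R'=0$, and all rollouts return $0$.
Each belief node splits its visits into consecutive blocks of $M$ and tries every action at least once per block.
Its other choices are free, and may for instance be greedy.

A node $u$ of depth $t$ has \emph{height} $d=H-1-t$.
Let $\nu(j)$ be the largest $l$ such that $2^l$ divides $j$, and put
\[
n_0(L)=2^L,\qquad n_d(L)=\sum_{j=1}^{2^L}\big(1+M\,n_{d-1}(\nu(j))\big).
\]
A node of height $d\geq1$ opens branch $j$, sends its next $M\,n_{d-1}(\nu(j))$ visits there, and then opens branch $j+1$.
This schedule resembles the restart sequence of Luby~\cite{luby}.
Let $\rho_k$ be the value of $\rho$ at the $k$th visit of $u$.
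After $n_d(L)$ visits, the node computes
\begin{equation}\label{eq:ml}
\hat Q_L(u)=\operatorname{clip}_{[0,B]}\Bigg(2^{-L}\sum_{k=1}^{2^L}\rho_k
+\gamma\sum_{l=0}^{L}2^{l-L}\sum_{i=1}^{2^{L-l}}\Delta_l\big(uz^{(i2^l)}\big)\Bigg).
\end{equation}
Here $\Delta_l=\hat V_l-\hat V_{l-1}$, $\hat V_l(h)=\max_a\hat Q_l(ha)$, and $\hat V_{-1}=0$.
The second term is absent when $d=0$.
Every term is available, because each action in branch $i2^l$ receives at least $n_{d-1}(l)$ visits.

A finished branch can be added to the sums in~\eqref{eq:ml} and deleted.
The algorithm then holds at most $|\cA|+\dots+|\cA|^H$ belief-action nodes, each with one resident and $O(\log N)$ numbers.
An episode costs $O(KH+|\cA|)$ calls.

\section{An Example}\label{sec:example}

We show that the limit $K\to\infty$ cannot be dropped for POMCP++ itself.
Fix $K$, let $W=16K$, and let a hidden label $\ell$ be uniform on $\{1,\dots,W\}$.
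The actions are $\pm1$.
At time $0$, action $-1$ pays $3\gamma/4$ and terminates.
Action $+1$ pays nothing and produces $z\in(0,W]$ with density
\[
\frac1{4W}+\frac34\,\mathbf 1\{\lceil z\rceil=\ell\}.
\]
The next action $a$ pays $(1+a(-1)^\ell)/2$ and terminates.
The terminal state is absorbing, pays nothing, and emits uniform measurements.
Guessing the parity of $\lceil z\rceil$ gives $Q_*(+1)=7\gamma/8$, while $Q_*(-1)=3\gamma/4$.

Consider an episode of POMCP++ that starts with $+1$ and follows an old branch $z$.
Its $K$ labels are independent of the past, of $z$, and of the second action.
With probability at least $15/16$, none of them equals $\lceil z\rceil$.
All weights are then equal, and the return is $\gamma$ times the unweighted average reward.
That average has mean $1/2$, so the conditional mean of the return is at most $\gamma(1/2+1/16)$.

New branches take a vanishing fraction of the visits, by Lemma~\ref{lem:branch}.
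The strong law for bounded martingale differences therefore gives
\[
\limsup_{N\to\infty}\bar Q(+1)\leq 9\gamma/16<3\gamma/4=\lim_{N\to\infty}\bar Q(-1)\quad\text{almost surely,}
\]
provided both first actions are tried infinitely often.
POMCP++ thus returns the wrong action for all large $N$.
The bound also holds when the second action follows the optimal policy, so policy evaluation is biased as well.
By Theorem~\ref{thm:optimal}, R-POMCP++ eventually returns the correct action even with $K=1$.

\section{Conclusion}

One resident sample per node makes the policy evaluation of POMCP++ exact for all $N$ and $K$.
It also gives convergence to the optimal values at fixed $K$, with no regularity condition on the sensor.
With a multilevel backup, the fixed horizon error is optimal up to logarithmic factors.

The results have limits.
Theorem~\ref{thm:unbiased} treats a policy fixed in advance, as does the proof in~\cite{sun}.
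For $\epsilon$-greedy running means we prove convergence, but neither unbiasedness at finite $N$ nor a rate.
The constants in Theorem~\ref{thm:rate} grow exponentially with $H$, and $G$ may do so too.
We report no experiments, so the benefit at small budgets remains to be measured.

\appendices

\section{}\label{app:runs}

This appendix answers three questions.
How many branches does a node open?
How does its resident evolve?
What does a node receive from its parent?
We use the strong law for bounded martingale differences and L\'evy's form of the Borel--Cantelli lemma~\cite{williams}.
The latter says that, almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities have an infinite sum.

At a node $u$, let $J_k$ be the branch chosen at visit $k$, and let $m_k$ be the number of branches after that visit.
Let $\tau_j$ be the visit that opens branch $j$.
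Under rule~\eqref{eq:branch}, put $\beta_k=(m_{k-1}+1)^{\epsilon_z}$.

\begin{lemma}\label{lem:branch}
Suppose $u$ is visited infinitely often and uses~\eqref{eq:branch} with any $\epsilon_z<0$.
Almost surely, $m_n\to\infty$, $\beta_n\downarrow0$, $\sum_k\beta_k=\infty$, $m_n/n\to0$, and every branch is chosen infinitely often.
\end{lemma}
\begin{IEEEproof}
If $m_n$ stayed bounded, then $\sum_k\beta_k=\infty$, and L\'evy's lemma would give infinitely many new branches.
Hence $m_n\to\infty$ and $\beta_n\downarrow0$, and the same lemma gives $\sum_k\beta_k=\infty$.
The martingale $m_n-\sum_{k\leq n}\beta_k$ has bounded increments, so $m_n/n\to0$.
An existing branch is chosen at visit $n$ with conditional probability at least $(1-2^{\epsilon_z})/n$, which is not summable.
\end{IEEEproof}

Give each episode a separate independent uniform variable for every random choice at every depth.
The \emph{input} of a visit to a node consists of the $K$ fresh samples and the uniform variables of the episode that belong to this stage or a later one.
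The samples are taken before the move at a belief node, and after it at a belief-action node.
The \emph{seed} of $u$ is its initial resident.
The seed of $h$ is the tuple of seeds of the nodes $ha$.
The evolution of a subtree is a measurable function of the history, the seed, and the sequence of inputs at its top node.

A \emph{standard run} at a regular node is this evolution under two conditions.
\begin{itemize}
\item The seed of $u$ has law $p_u$. The seed of $h$ is produced by $\mathrm{create}$ from $(x,w)\sim p_h$.
\item The inputs form an infinite i.i.d.\ sequence independent of the seed.
Each consists of $K$ independent draws from $q_u$, respectively $q_h$, and independent uniform variables.
\end{itemize}
Alg.~\ref{alg} performs a standard run at the root.
In a run at $u$, let $Y_k$ be the resident after visit $k$, with $Y_0$ the seed.

\begin{lemma}\label{lem:chain}
In a standard run at $u$, the following hold.
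\begin{itemize}
\item[(a)] $(Y_k)$ is a stationary ergodic Markov chain with marginal $p_u$, independent of the coins of $u$.
The variables $\rho_k-r(Y_k)$ are martingale differences with variance at most $1/4$.
In particular, $\E\rho_k=\bar r(u)$.
\item[(b)] Let $g$ take values in an interval of length $b$, and let $k_1<\dots<k_m$ be fixed times at least $s\geq1$ apart, with $s$ an integer. Then
\[
\Var\Big(\frac1m\sum_{i=1}^mg(Y_{k_i})\Big)
\leq\frac{5\Var_{p_u}(g)}m+4b^2\int\min\Big\{1,\frac{\omega}{Kms}\Big\}\,dp_u .
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Write $p=p_u$, let $\mathsf P$ be the kernel of Line~\ref{ln:res}, and use the inner product of $L^2(p)$.
Let $\E_q$ denote expectation over independent $y^0,\dots,y^K\sim q_u$, with $0/0=0$.
Since $p=\omega q_u$, symmetry in the indices gives, for bounded $f$ and $g$,
\[
\langle f,\mathsf Pg\rangle
=\E_q\Big[\omega^0f(y^0)\frac{\sum_i\omega^ig(y^i)}{\sum_i\omega^i}\Big]
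=\frac1{K+1}\E_q\Big[\frac{\sum_i\omega^if(y^i)\,\sum_i\omega^ig(y^i)}{\sum_i\omega^i}\Big].
\]
Taking $f=1$ shows that $p$ is invariant.
In particular the resident has positive weight, so the algorithm never divides by zero.
The identity also shows that $\mathsf P$ is self-adjoint with spectrum in $[0,1]$.

Below, primes denote evaluation at a second point, and double integrals are against $p\otimes p$.
The Dirichlet form $\mathcal E(f)=\langle f,(1-\mathsf P)f\rangle=\frac12\E(f(Y_0)-f(Y_1))^2$ satisfies
\begin{equation}\label{eq:dirichlet}
\mathcal E(f)=\frac K2\iint(f-f')^2\,\E_q\Big[\frac1{\omega+\omega'+\sum_{i=2}^K\omega^i}\Big]
\geq\frac12\iint\frac{K(f-f')^2}{\omega+\omega'+K},
\end{equation}
by Jensen's inequality and $\E_q\omega^i=1$.
Thus every invariant function is constant, and the chain is ergodic.
The chain does not use the coins.
Given the past and the pool at visit $k$, the variable $r(Y_k)\in[0,1]$ has mean $\rho_k$.
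This proves (a).

For (b), center $g$, put $n=ms$, and let $\zeta$ be the spectral measure of $g$.
The variance is at most
\[
\int_0^1\Big(\frac1m+\frac2m\sum_{i=1}^m\lambda^{is}\Big)\zeta(d\lambda).
\]
For $\lambda\in[0,1]$,
\[
\frac1m\sum_{i=1}^m\lambda^{is}\leq\frac1n\sum_{i=1}^n\lambda^i
\leq\min\Big\{1,\frac1{n(1-\lambda)}\Big\}\leq\frac2{1+n(1-\lambda)} .
\]
Hence the variance is at most $\Var_p(g)/m+4\Gamma$, where $\Gamma=\langle g,f\rangle$ and $f=(1+n(1-\mathsf P))^{-1}g$.
The function $f$ is centered.
With $\kappa=1+nK/(\omega+\omega'+K)$, inequality~\eqref{eq:dirichlet} gives
\[
\Gamma=\|f\|^2+n\mathcal E(f)\geq\frac12\iint\kappa\,(f-f')^2 .
\]
Also $\Gamma=\frac12\iint(f-f')(g-g')$.
Cauchy--Schwarz therefore yields $\Gamma\leq\frac12\iint(g-g')^2/\kappa$.
Finally, $1/\kappa\leq1/n+\phi+\phi'$ with $\phi=\min\{1,\omega/(Kn)\}$.
So $\Gamma\leq\Var_p(g)/n+b^2\int\phi\,dp$, and (b) follows since $n\geq m$.
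\end{IEEEproof}

A sample sent to one branch may become the resident that later opens another.
Siblings are therefore dependent.
The next lemma identifies the independence that remains.
A node with finitely many visits is said to follow a run if its visits form an initial segment of that run.

\begin{lemma}\label{lem:runs}
\begin{itemize}
\item[(a)] In a standard run at $h$, each node $ha$ follows a standard run.
If actions are drawn from a fixed policy, this also holds conditionally on all coins of $h$.
\item[(b)] In a standard run at $u$, there are i.i.d.\ variables $\xi_j$ and a measurable map $F$ such that
$\Theta_j=F(Y_{\tau_j},\xi_j)$ consists of $z^{(j)}$ and a run followed by $uz^{(j)}$.
Conditionally on all coins of $u$:
\begin{itemize}
\item[(i)] $\xi_j$ is independent of $(Y_{\tau_1},\dots,Y_{\tau_j},\xi_1,\dots,\xi_{j-1})$;
\item[(ii)] $z^{(j)}$ has density $o_u$, and given $z^{(j)}$ the run in $\Theta_j$ is standard.
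\end{itemize}
Moreover, the $\xi_j$ are part of an array $\Xi$ that is independent of the coins of $u$, and $\Theta_j$ is determined by $\Xi$ and the first $\tau_j$ coins.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Whether visit $k$ goes to $ha$ is determined by the seed, the earlier inputs, and the $k$th coin.
The rest of input $k$ is independent of these.
Terms of an i.i.d.\ sequence selected before they are revealed are again i.i.d.\ and independent of the initial information.
If only finitely many are selected, we continue with independent copies.
The laws of the seed and the moved samples are correct by (B1).
Under a fixed policy, the coins alone determine the selected indices, which gives the conditional statement.

(b) Remove the branch coin from every input of $u$.
Let $\iota_{j,0}$ be what remains of the input at visit $\tau_j$.
For $i\geq1$, let $\iota_{j,i}$ be what remains of the input at the $i$th later choice of branch $j$.
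Fill unused positions with independent copies.
Given the coins, this is a deterministic rearrangement of i.i.d.\ variables.
Hence the $\iota_{j,i}$ are i.i.d.\ and independent of $Y_0$, and $\Xi=(Y_0,(\iota_{j,i}))$ is independent of the coins.

Let $\xi_j$ consist of $\iota_{j,1},\iota_{j,2},\dots$ and the uniform variables in $\iota_{j,0}$ that generate $z^{(j)}$ and the seed of $uz^{(j)}$.
The measurement, seed, and inputs of that child are a fixed function of $(Y_{\tau_j},\xi_j)$, which defines $F$.
The $\xi_j$ use disjoint variables.
The residents up to time $\tau_j$ use no variable in $\xi_j$, because $\iota_{j,i}$ arrives after $\tau_j$ for $i\geq1$.
This proves (i).
Given the coins, $Y_{\tau_j}\sim p_u$ by Lemma~\ref{lem:chain}, so (i) and (B2) give (ii).
Finally, $\Xi$ and $J_1,\dots,J_{\tau_j}$ determine $Y_{\tau_j}$.
\end{IEEEproof}

The \emph{address} of a node is the sequence of actions and branch numbers that leads to it.
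There are countably many addresses.

\section{}

We now remove both limits from the theorem of~\cite{sun}.

\begin{theorem}\label{thm:unbiased}
Let $K\geq1$.
Run Alg.~\ref{alg} with actions drawn from a fixed policy $\pi$, with the $\pi$-rollout, and with any branch rule allowed in Sec.~\ref{sec:algorithm}.
Fix any episode and any depth $t$.
On the event that the episode traverses a belief-action node $u_t$ of depth $t$, the return $R$ backed up there satisfies
\[
\E[R\mid u_t]=Q_\pi(u_t).
\]
Likewise, after any number of episodes, the node $u$ at any address satisfies $\E[\bar Q(u)\mid u,\ N(u)\geq1]=Q_\pi(u)$.
\end{theorem}
\begin{IEEEproof}
Let $R_k$ be the return of visit $k$ in a standard run at $u$.
Let $\delta\leq B$ be the supremum of $|\E R_k-Q_\pi(u)|$ over all $k$ and all regular $u$.
We first show that $\delta=0$.

Consider visit $k$ of a standard run at a belief node $h$.
Given the coins of $h$, it is visit $i$ of $ha$ for fixed $i$ and $a$.
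By Lemma~\ref{lem:runs}(a), its conditional mean return is within $\delta$ of $Q_\pi(ha)$.
Since $a\sim\pi(\cdot|h)$, its mean return is within $\delta$ of $V_\pi(h)$.

Next consider visit $k$ of a standard run at $u$.
Condition on the coins of $u$, which fixes $j=J_k$.
If the visit opens branch $j$, then by Lemma~\ref{lem:chain} and (B2) the rollout starts from the belief at $uz^{(j)}$.
So $\E[R'\mid z^{(j)}]=V_\pi(uz^{(j)})$.
Otherwise the visit has a fixed index in the run of the child.
Lemma~\ref{lem:runs}(b) and the previous paragraph then show that $\E[R'\mid z^{(j)}]$ is within $\delta$ of $V_\pi(uz^{(j)})$.
In both cases $z^{(j)}$ has density $o_u$, and $\E\rho_k=\bar r(u)$.
Comparison with~\eqref{eq:bellman} gives $\delta\leq\gamma\delta$, so $\delta=0$.

Now fix the address of a node $u$.
Let $\mathcal F$ be generated by its history and all coins of its proper ancestors.
Applying Lemma~\ref{lem:runs} along the address shows that, given $\mathcal F$, the node follows a standard run.
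Since $\pi$ is fixed, $\mathcal F$ also determines which episodes visit it.
Each such episode thus has an $\mathcal F$-measurable index in that run, and its return has conditional mean $Q_\pi(u)$.
Summing over the addresses of depth $t$ proves the first claim.
The second follows because $N(u)$ is $\mathcal F$-measurable.
\end{IEEEproof}

\section{}

Next we let actions depend on earlier returns.
The first step is a strong law for functions of entire subtrees, each counted as often as it is chosen.

\begin{lemma}\label{lem:lln}
Consider a standard run at $u$ with rule~\eqref{eq:branch} and $\epsilon_z<0$.
For every bounded measurable $f$,
\[
\frac1n\sum_{k=1}^nf(\Theta_{J_k})\to\E f(\Theta_1)\quad\text{almost surely.}
\]
\end{lemma}
\begin{IEEEproof}
Subtract a constant so that $\E f(\Theta_1)=0$.
Put $g(y)=\E f(F(y,\xi_1))$, so that $\int g\,dp_u=0$.
Let $\chi_k=m_k-m_{k-1}$ and $A_n=\sum_{k\leq n}\beta_k$, which tends to infinity.

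Given the chain $(Y_k)$, the terms $(\chi_k-\beta_k)g(Y_k)/A_k$ are martingale differences.
Their conditional variances sum to at most $\|g\|_\infty^2\sum_k\beta_k/A_k^2\leq2\|g\|_\infty^2$.
Their series converges, and Kronecker's lemma gives
\[
\sum_{k\leq n}\chi_kg(Y_k)=\sum_{k\leq n}\beta_kg(Y_k)+o(A_n).
\]
The same argument with $1$ in place of $g$ gives $m_n/A_n\to1$.
By the ergodic theorem, for each $\eta>0$ there is a finite random $C$ with $|\sum_{k\leq n}g(Y_k)|\leq C+\eta n$ for all $n$.
Since $\beta_k$ is nonincreasing and $\beta_1=1$, summation by parts gives $|\sum_{k\leq n}\beta_kg(Y_k)|\leq C+\eta A_n$.
It follows that $m^{-1}\sum_{j\leq m}g(Y_{\tau_j})\to0$.

Given the coins, the variables $f(\Theta_j)-g(Y_{\tau_j})$ are bounded martingale differences in $j$, by Lemma~\ref{lem:runs}(b)(i).
Therefore
\begin{equation}\label{eq:siblings}
\frac1m\sum_{j\leq m}f(\Theta_j)\to0 .
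\end{equation}

Finally, condition on $\Xi$ and the first $k-1$ coins, where $k\geq2$.
This determines $\Theta_j$ for $j\leq m_{k-1}$ and leaves coin $k$ independent.
The conditional mean of $(1-\chi_k)f(\Theta_{J_k})$ is then
\[
\frac{1-\beta_k}{m_{k-1}}\sum_{j\leq m_{k-1}}f(\Theta_j),
\]
which tends to $0$ by~\eqref{eq:siblings}.
The martingale strong law and $m_n/n\to0$ complete the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:optimal}
Let $K\geq1$.
Run Alg.~\ref{alg} with rule~\eqref{eq:branch} for any $\epsilon_z<0$, and with any rollout in $[0,B]$.
At its $k$th visit, let a belief node choose a uniform action with probability $\epsilon_a(k)$, and otherwise an action maximizing $\bar Q$.
Assume $\epsilon_a(k)\to0$ and $\sum_k\epsilon_a(k)=\infty$.
Then, almost surely, every node is visited infinitely often and
\[
\bar Q(u)\to Q_*(u)\quad\text{at every belief-action node }u.
\]
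In particular, the returned action is optimal for all sufficiently large $N$.
\end{theorem}
\begin{IEEEproof}
Every action at a belief node is chosen infinitely often, by Borel--Cantelli, and so is every branch, by Lemma~\ref{lem:branch}.
Hence every address is created and visited infinitely often.
By Lemma~\ref{lem:runs}, its node follows a standard run given its history.

Call $\delta\geq0$ \emph{valid} if, for every regular $u$, a standard run at $u$ has $\limsup|\bar Q(u)-Q_*(u)|\leq\delta$ almost surely.
The number $B$ is valid.
We show that if $\delta$ is valid, then so is $\gamma\delta$.
Then $0$ is valid, and the theorem follows because the addresses are countable.
Fix a valid $\delta$ and $\eta>0$.

\emph{Belief nodes.}
In a standard run at $h$, let $\bar R_k$ be the average of the first $k$ returns.
We claim that
\begin{equation}\label{eq:belief}
\limsup_k|\bar R_k-V_*(h)|\leq\delta\quad\text{almost surely.}
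\end{equation}
Among the first $k$ visits, let $N_a(k)$ count those with action $a$, and let $U_a(k)$ be the sum of their returns.
Let $e_k$ count the exploratory visits, so that $e_k=o(k)$ almost surely.
By validity, there is a finite random $k_1$ such that $|\bar Q(ha)-Q_*(ha)|\leq\delta+\eta$ for all $a$ after every visit $k\geq k_1$.
For such $k$, this gives $\bar R_k\leq V_*(h)+\delta+\eta$.

For the lower bound, put $v=V_*(h)-\delta-\eta$ and fix $a$.
Suppose $a$ was chosen greedily at some visit in $(k_1,k]$, and let $k'$ be the last such visit.
Just before it, $\bar Q(ha)$ was maximal and hence at least $v$.
So $U_a(k)\geq U_a(k'-1)\geq vN_a(k'-1)$, while $N_a(k)-N_a(k'-1)\leq e_k+1$.
If there is no such visit, then $N_a(k)\leq k_1+e_k$.
In both cases,
\[
U_a(k)\geq vN_a(k)-B(k_1+e_k+1).
\]
Sum over $a$, divide by $k$, and let $k\to\infty$.
Since $\eta$ is arbitrary, \eqref{eq:belief} follows.

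\emph{Belief-action nodes.}
Consider a standard run at $u$ and an integer $k_0\geq1$.
Let $f(\Theta_j)$ be the indicator that the run in $\Theta_j$ has $|\bar R_k-V_*(uz^{(j)})|>\delta+\eta$ for some $k\geq k_0$.
By~\eqref{eq:belief} and Lemma~\ref{lem:runs}(b), $\E f(\Theta_1)\to0$ as $k_0\to\infty$.

Let $R'_k$ be the value of $R'$ at visit $k$, and group the errors $R'_k-V_*(uz^{(J_k)})$, $k\leq n$, by branch.
A branch chosen at most $k_0$ times contributes at most $Bk_0$ in absolute value.
In any other branch, the rollout contributes at most $B$.
Its remaining visits have an average error of at most $\delta+\eta$ if $f(\Theta_j)=0$, and at most $B$ otherwise.
Hence
\[
\Big|\sum_{k\leq n}\big(R'_k-V_*(uz^{(J_k)})\big)\Big|
\leq Bk_0m_n+(\delta+\eta)n+B\sum_{k\leq n}f(\Theta_{J_k}).
\]
Lemma~\ref{lem:lln} applies to $f$, and it also gives $n^{-1}\sum_{k\leq n}V_*(uz^{(J_k)})\to\int V_*(uz)o_u(z)\mu(dz)$.
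Lemma~\ref{lem:chain}(a) gives $n^{-1}\sum_{k\leq n}\rho_k\to\bar r(u)$.
With~\eqref{eq:bellman} and $m_n/n\to0$, we obtain
\[
\limsup|\bar Q(u)-Q_*(u)|\leq\gamma\big(\delta+\eta+B\,\E f(\Theta_1)\big)\quad\text{almost surely.}
\]
Letting $k_0\to\infty$ and then $\eta\to0$ shows that $\gamma\delta$ is valid.
\end{IEEEproof}

\section{}

It remains to ask how fast the optimal values can be estimated.
Run the true system under a fixed action sequence $a_0,\dots,a_{t-1}$.
Let $\omega_t=w/c_h$ be the normalized weight of the true state trajectory, for the history $h$ that it generates.
Define
\[
\psi(n)=\max\E\min\{1,\omega_t/n\},\qquad G=\max\E\,\omega_t,
\]
where the maxima are over $t<H$ and all action sequences.
The number $\E\omega_t-1$ is the $\chi^2$-information between the trajectory and the measurements.
For every model, $\psi(n)\to0$, $n\psi(n)$ is nondecreasing, and $\psi(n)\leq G/n$.

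The uniform weight bound assumed in~\cite{powss,lim} is an upper bound on $G$.
Finiteness of $G$ is strictly weaker.
For a standard normal state observed once in standard normal noise, $\E\omega_1=2$ while $\omega_1$ is unbounded.

\begin{theorem}\label{thm:rate}
Let $K\geq1$, $L\geq0$, and $\Lambda_L=\binom{L+H-1}{H-1}$.
The variant of Sec.~\ref{sec:multilevel} computes $\hat Q_L(a)$ for every first action $a$ within
$N_L=M\,n_{H-1}(L)\leq(2M)^H\Lambda_L2^L$ episodes, and
\[
\big(\E|\hat Q_L(a)-Q_H(a)|^2\big)^{1/2}
\leq3B\big(12\sqrt{|\cA|}\big)^{H-1}\Lambda_L\sqrt{2^{-L}+\psi(K2^L)} .
\]
If $G<\infty$, the latest estimate after $N\geq\max\{N_0,2\}$ episodes has root mean square error at most
\[
C\sqrt{(1+G/K)/N}\,(\log N)^{3(H-1)/2},
\]
where $C$ depends only on $H$, $|\cA|$, $M$, and $\gamma$.
\end{theorem}
\begin{IEEEproof}
At most $2^{L-l}$ indices $j\leq2^L$ have $\nu(j)=l$.
Hence $n_d(L)\leq2M\sum_{l\leq L}2^{L-l}n_{d-1}(l)$.
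Since
\begin{equation}\label{eq:binom}
\sum_{l=0}^L\binom{l+d-1}{d-1}=\binom{L+d}{d},
\end{equation}
induction gives $n_d(L)\leq(2M)^d\binom{L+d}d2^L$.
This proves the bound on $N_L$.

Put $\sigma_L=(2^{-L}+\psi(K2^L))^{1/2}$.
Then $\sigma_0\geq1$, and $2^{L/2}\sigma_L$ is nondecreasing.
Fix the actions of a node $u$ of height $d$, draw its measurements from the true system under those actions, and perform a standard run at $u$.
Write $\|\cdot\|$ for the $L^2$ norm over all this randomness.
Let $\mathsf e_d(L)$ be the maximum of $\|\hat Q_L(u)-Q_H(u)\|$ over the action sequences.
We prove by induction on $d$ that
\begin{equation}\label{eq:induction}
\mathsf e_d(L)\leq B\sigma_LC_d(L),\qquad C_d(L)=3\big(12\sqrt{|\cA|}\big)^d\binom{L+d}d .
\end{equation}
Clipping cannot increase the error, so we bound the expression inside the clip in~\eqref{eq:ml}.

The mean over $u$ of $\int\min\{1,\omega/n\}\,dp_u$ is at most $\psi(n)$.
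Lemma~\ref{lem:chain}, with $s=1$ and $m=2^L$, therefore gives
\[
\Big\|2^{-L}\sum_{k\leq2^L}\rho_k-\bar r(u)\Big\|
\leq\tfrac12\,2^{-L/2}+\big(\tfrac54\,2^{-L}+4\psi(K2^L)\big)^{1/2}\leq3\sigma_L .
\]
This proves~\eqref{eq:induction} for $d=0$.

Let $d\geq1$.
By Lemma~\ref{lem:runs}, each node $uz^{(j)}a$ and its run have a law of the kind used to define $\mathsf e_{d-1}$.
Bounding a maximum of squares by their sum, we have at every child
\begin{equation}\label{eq:child}
\|\hat V_l-V_H\|\leq\sqrt{|\cA|}\,\mathsf e_{d-1}(l).
\end{equation}
The induction hypothesis and the monotonicity of $2^{l/2}\sigma_l$ give, for $l\leq L$,
\begin{equation}\label{eq:delta}
2^{(l-L)/2}\|\Delta_l\|\leq(1+\sqrt2)\sqrt{|\cA|}\,B\sigma_LC_{d-1}(l).
\end{equation}
For $l=0$ this uses $\|\Delta_0\|\leq B\leq B\sigma_0$.

Let $X_l$ be the average of $\Delta_l$ over the $m=2^{L-l}$ branches $j=i2^l$.
Given $u$, view $\Delta_l$ as a function of $\Theta_j$, and put $g(y)=\E\Delta_l(F(y,\xi_1))\in[-B,B]$.
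By Lemma~\ref{lem:runs}(b)(i), the variables $\Delta_l(\Theta_j)-g(Y_{\tau_j})$ are centered and orthogonal.
Each has variance at most $\E[\Delta_l^2\mid u]$, which also bounds $\Var_{p_u}(g)$.
The times $\tau_{i2^l}$ are deterministic and at least $2^l$ apart.
Apply Lemma~\ref{lem:chain}(b) with $s=2^l$ and $b=2B$, and average over $u$, to obtain
\[
\|X_l-\E[X_l\mid u]\|\leq(1+\sqrt5)\,2^{(l-L)/2}\|\Delta_l\|+4B\sigma_L .
\]
The conditional means $\E[X_l\mid u]$ telescope to $\E[\hat V_L(uz^{(1)})\mid u]$.
Combine this with \eqref{eq:bellman}, \eqref{eq:child}, \eqref{eq:delta}, and $(1+\sqrt5)(1+\sqrt2)<8$.
Since $C_{d-1}\geq3$,
\[
\frac{\mathsf e_d(L)}{B\sigma_L}
\leq3+\sqrt{|\cA|}\,C_{d-1}(L)+\sum_{l=0}^L\big(8\sqrt{|\cA|}\,C_{d-1}(l)+4\big)
\leq12\sqrt{|\cA|}\sum_{l=0}^LC_{d-1}(l).
\]
By~\eqref{eq:binom}, the right side equals $C_d(L)$.
This proves~\eqref{eq:induction}, and $d=H-1$ gives the stated bound.

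For the last claim, take the largest $L$ with $N_L\leq N$.
Then $L\leq\log_2N$, so $\Lambda_L=O((\log N)^{H-1})$.
From $N<N_{L+1}$ we get $2^{-L}=O((\log N)^{H-1}/N)$.
Finally, $\sigma_L^2\leq(1+G/K)2^{-L}$.
\end{IEEEproof}

The randomization of Rhee~\cite{rhee} now extends exact unbiasedness to the optimal values.

\begin{corollary}
If $G<\infty$, then $Q_H(a)$ has an integrable, exactly unbiased estimator that uses $K=1$ and a finite expected number of calls.
\end{corollary}
\begin{IEEEproof}
Draw an independent level $L^*$ with $\Pr(L^*\geq l)=3^{-l}$ and run $N_{L^*}$ episodes.
With $\hat Q_{-1}=0$, return $\sum_{l\leq L^*}3^l(\hat Q_l(a)-\hat Q_{l-1}(a))$.
By Theorem~\ref{thm:rate}, both $\sum_l3^{-l}N_l$ and $\sum_l\E|\hat Q_l(a)-\hat Q_{l-1}(a)|$ are finite.
Fubini's theorem shows that the mean is $\lim_l\E\hat Q_l(a)=Q_H(a)$.
\end{IEEEproof}

We do not claim that this estimator has finite variance.

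With $K=1$ and fixed $H$ and $|\cA|$, an episode uses a bounded number of calls.
The final theorem thus shows that Theorem~\ref{thm:rate} is optimal in $G$ and $N$, up to the logarithmic factor.

\begin{theorem}\label{thm:lower}
Let $H\geq2$, $|\cA|\geq2$, $n\geq1$, and $1<G_0\leq n+1$.
For every algorithm that makes at most $n$ calls, there is a finite POMDP with $G\leq G_0$ on which its estimate of $Q_H(a)$ has error at least
\[
\frac{\gamma}{20}\sqrt{\frac{G_0-1}{n}}
\]
with probability at least $1/3$.
\end{theorem}
\begin{IEEEproof}
Put $W=16n$ and $\alpha=\sqrt{(G_0-1)/W}\leq1/4$, and let $D$ be a large integer.
The state consists of a constant label $x$, uniform on $\{1,\dots,D\}$, and a phase that runs through $0,1,2,2,\dots$.
Measurements are pairs $(i,k)\in\{1,\dots,D\}\times\mathbb Z_W$, and $\mu$ is the uniform probability measure.
We call $i$ the \emph{row}.

Choose colors $\col(x)$ and row offsets $\theta_i$ independently and uniformly in $\mathbb Z_W$.
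Say that $(i,k)$ \emph{matches} $x$ if $k+\theta_i=\col(x)$.
Identify each action with a sign $a=\pm1$, so that both signs occur.
A state in phase $1$ has likelihood and reward
\[
o(z|x)=1-\alpha+\alpha W\,\mathbf 1\{z\text{ matches }x\},\qquad r=\tfrac12(1+a\sg(x)).
\]
In the other phases, $o=1$ and $r=0$.
We compare two ensembles of such models.
In ensemble $0$, the $\sg(x)$ are independent uniform signs, independent of everything else.
In ensemble $1$, $\sg(x)=(-1)^{\col(x)}$.

As $D\to\infty$, the empirical law of $(\col,\sg)$ converges.
Uniformly in $z=(i,k)$, the posterior mean of $\sg$ tends in probability to $0$ in ensemble $0$, and to $\alpha(-1)^{k+\theta_i}$ in ensemble $1$.
Thus $Q_H(a)$ tends to $\gamma/2$ and $\gamma(1+\alpha)/2$, respectively.
In both ensembles, $G\to1+\alpha^2(W-1)<G_0$ in probability.

A measurement draw at $x$ picks a uniform row.
With probability $\alpha$ it returns the matching entry of that row, and we call the resulting pair \emph{linked}.
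Otherwise it returns a uniform entry.
We may generate each offset when its row first appears in a call.
If that call is a linked draw, choose $k$ uniformly and set $\theta_i=\col(x)-k$.
In every other case, use an independent uniform offset.
This leaves the law of the interaction unchanged.

Couple this oracle with a decoy that uses the same signs and the same random rows, entries, and link decisions.
The decoy answers every measurement draw with a uniform pair $(i,k)$.
It answers a phase $1$ likelihood query with $1-\alpha+\alpha W$ if the pair has been linked, and with $1-\alpha$ otherwise.
All other calls are answered as in the true model.
The signs are independent and uniform in both ensembles, so the decoy transcript has the same law in both.

The two oracles agree unless, in the decoy interaction, a draw lands in a row seen earlier or an evaluated unlinked pair matches.
The first event has probability at most $n^2/D$.
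Condition on the signs, the links, and a decoy transcript in which the first event does not occur.
The colors remain independent, each uniform on at least $W/2$ values, and the independent offsets remain uniform.
An unlinked pair then matches with probability $1/W$ if its row has an independent offset.
The probability is at most $2/W$ if the offset is tied to another label, and $0$ if it is tied to the same label.
In each ensemble, the oracles therefore disagree with probability at most $2n/W+n^2/D=1/8+o(1)$.

Hence the two laws of the output are within total variation distance $1/4+o(1)$.
In at least one ensemble, the output lies on the wrong side of $\gamma/2+\gamma\alpha/4$ with probability at least $3/8-o(1)$.
Outside an event of probability $o(1)$, the model has $G\leq G_0$ and such an output has error at least $\gamma\alpha/5$.
For large $D$, averaging over that ensemble yields a single model with $G\leq G_0$ and failure probability at least $1/3$.
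Since $\gamma\alpha/5=(\gamma/20)\sqrt{(G_0-1)/n}$, the proof is complete.
\end{IEEEproof}

\end{document}
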